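# STEEPEST ASCENT FOR THE MINIMUM COST FLOW PROBLEM: A CLASSIFICATION OF RATIO RULES AND BAD NETWORKS FOR THE STEEPEST-EDGE SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

A dual algorithm for the minimum cost flow problem repeatedly raises the potentials of a set of nodes. We study the rules which choose the set with the largest ratio of improvement to a prescribed weight. Such a rule has an iteration bound independent of the numerical data, under every way of breaking ties, if and only if the weight is strictly submodular. In particular, for each fixed $1<p<\infty$, choosing the set which is steepest in the $\ell_p$ norm of the potentials takes $O(n^2m^2\log m)$ iterations on a network with $n$ nodes and $m$ arcs. If no cycle has zero cost, a tree search finds this set in $O(n^2+m)$ operations. The simplex method examines only the sets cut off by a single tree arc, and this restriction destroys the polynomial bound. We construct planar uncapacitated networks, with starting trees, on which the dual steepest-edge method makes $2^{\Omega(m^{1/6})}$ pivots, and others on which the primal steepest-edge method makes $2^{\Omega(m^{1/3})}$ pivots.

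*Key words:* Minimum Cost Network Flow, Dual Algorithm, Tree-Search Algorithm, Steepest Edge, Submodular Function.

Consider a connected directed network $(N,A)$ with $n\ge2$ nodes and $m\ge2$ arcs. Parallel arcs are allowed and loops are not. Given supplies $s_i$ which sum to zero, the minimum cost flow problem is

**(P)**
$$\text{Minimize}\quad \sum_{(i,j)\in A}c_{ij}x_{ij},$$
$$\text{subject to}\quad \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=s_i,\quad i\in N,\tag{1}$$
$$d_{ij}\le x_{ij}\le k_{ij},\quad (i,j)\in A,$$

where $k_{ij}$ may be infinite. Its dual is

**(D)**
$$\text{Maximize}\quad \sum_{i\in N}s_iU_i+\sum_{(i,j)\in A}\bigl(d_{ij}\max\{0,V_{ij}\}+k_{ij}\min\{0,V_{ij}\}\bigr),$$
$$\text{subject to}\quad V_{ij}=c_{ij}-U_i+U_j,\quad (i,j)\in A.\tag{2}$$

Hassin [11] showed that the out-of-kilter, dual simplex and primal–dual methods are instances of one algorithm for (D). It finds a set $M$ of nodes on which raising $U$ improves the objective at a positive rate $I(M)$, and raises it. He proposed to maximize $I(M)$ by a tree search. He proved that the rate then never increases, and observed that Zadeh's networks [20] still force exponentially many iterations. This leaves the question of which choices of $M$ make the general algorithm efficient.

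A natural choice is to maximize $I(M)/w(M)$, where the weight $w(M)$ measures the size of the move. A few weights have been analyzed. The number of arcs in the cut gives a strongly polynomial algorithm (Ervolina and McCormick [4]; see also [12, 19]), the dual counterpart of minimum mean cycle canceling [8]. Taking the mean over nodes does not give a polynomial algorithm (Hassin [12]). Iwata, McCormick and Shigeno [13] use the function $|M|(n-|M|)$ in cut canceling algorithms for submodular flows. In this paper we classify all weights. One consequence is that $|M|^\alpha$ gives a strongly polynomial bound for every fixed $0<\alpha<1$, although Hassin's two rules, at the ends of this interval, are not polynomial.

The case $\alpha=\frac12$ is Euclidean steepest ascent. Restricted to the sets available to the simplex method, it becomes dual steepest-edge pricing (Forrest and Goldfarb [5]), which is standard in linear programming codes. The primal version is that of Goldfarb and Reid [9]. For general linear programs, steepest-edge pricing was shown to be exponential by Goldfarb and Sit [10], and for arbitrary norms by Black [2]. Their examples are not network problems. On networks, superpolynomial bounds are known for other rules, including Dantzig's [3, 20] and some randomized ones [6], while specially designed rules are polynomial [16, 17]. We know of no earlier superpolynomial bound for steepest-edge pricing on networks, and we prove one for both the dual and the primal method. Thus two of the methods compared in [11], the tree search and the dual simplex method, fall on opposite sides of polynomiality when given the same Euclidean criterion.

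## 1. Notation and terminology

We follow [11]. The complement of $S\subseteq N$ is $S'$, its indicator vector is $1_S$, and $(S,T)$ is the set of arcs from $S$ to $T$. A function on nodes or arcs is extended to sets by summation. We call $U_i$ a *potential* and $V_{ij}$ a *reduced cost*. All potentials considered have a finite objective value, that is, $V_{ij}\ge0$ whenever $k_{ij}=\infty$.

The *modified bounds* $(a_{ij},b_{ij})$ are $(d_{ij},d_{ij})$, $(d_{ij},k_{ij})$ or $(k_{ij},k_{ij})$ according as $V_{ij}$ is positive, zero or negative. Put

$$I(M)=s(M)+a(M',M)-b(M,M').\tag{3}$$

This value may be $-\infty$. The set $M$ is *improving* if $I(M)>0$. The potentials are optimal exactly when there is no improving set [11, Theorem 2]. (Supplies are covered by that theorem, since arcs with equal bounds can represent them.)

An *iteration* raises the potentials of an improving set $M$ by a common amount, and stops as soon as some nonzero reduced cost reaches zero. Every arc for which this happens is said to *block*. If no arc ever blocks, (P) is infeasible and the algorithm ends.

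A *weight* is a function $w$ on the subsets of $N$ which vanishes on $\emptyset$ and $N$ and is positive elsewhere. Formulas for weights refer only to the proper nonempty subsets. Over these subsets, let $\bar w$ be the largest value of $w$, and let $\omega$ be the ratio of the largest value to the smallest. The *ratio rule* for $w$ chooses an improving set which maximizes $I(M)/w(M)$, breaking ties arbitrarily.

Write
$$\Delta(S,M)=w(S)+w(M)-w(S\cap M)-w(S\cup M).$$
The weight is *submodular* if $\Delta\ge0$. It is *strictly submodular* if $\Delta(S,M)>0$ whenever $S$ and $M$ are *incomparable*, meaning that neither contains the other. Let $\gamma$ be the minimum of $\Delta(S,M)$ over those pairs for which some arc joins $S-M$ and $M-S$. When $\gamma>0$ we put $\kappa=\bar w/\gamma$.

Fix a node $\rho$, the *root*. Let $\nu(M)$ be the size of whichever of $M,M'$ does not contain $\rho$, and let $\chi(M)$ be the number of arcs between $M$ and $M'$. If $U_\rho$ is normalized to zero, a unit step on $M$ changes $U$ by a vector of $\ell_p$ norm $\nu(M)^{1/p}$. It changes $V$ by a vector of $\ell_p$ norm $\chi(M)^{1/p}$.

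## 2. Classification of ratio rules

Let $I_r$ be the function (3) at the start of iteration $r$, let $M_r$ be the chosen set, and let $\delta_r=I_r(M_r)/w(M_r)$. The first lemma holds for any choice of improving sets. Uncrossing inequalities of this kind are familiar from the theory of L-concave functions, to which Fujishige, Murota and Shioura [7] extended Hassin's monotonicity theorem.

**Lemma 1.** *For every $S\subseteq N$,*
$$I_{r+1}(S)\le I_r(S\cap M_r)+I_r(S\cup M_r)-I_r(M_r).$$

**Proof.** The supplies contribute equally to the two sides. So does an arc with both ends in $M_r$ or both ends outside it, since its modified bounds do not change.

For any other arc $(i,j)$, let $f$ be the old value of $b_{ij}$ if the arc leaves $M_r$, and the old value of $a_{ij}$ if it enters $M_r$. This value is finite because $I_r(M_r)>0$. In both cases the arc contributes $f\cdot(1_S(j)-1_S(i))$ to the right side. The iteration does not carry a nonzero reduced cost past zero, so $f$ lies between the new modified bounds of the arc. Hence its contribution to the left side is at most the same amount. $\square$

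By [11, Corollary 4], Hassin's algorithm cannot move a reduced cost in opposite directions in consecutive iterations. When $\gamma>0$, a reversal after any number of iterations forces a definite drop in the ratio.

**Theorem 1.** *Let $w$ be submodular. Under the ratio rule, $\delta_r$ is nonincreasing. If also $\gamma>0$, and iterations $r<t$ change the reduced cost of some arc in opposite directions, then $\delta_t\le(1-1/\kappa)\delta_r$.*

**Proof.** Put $\varphi_h(S)=\delta_hw(S)-I_h(S)$. Then $\varphi_h\ge0$ and $\varphi_h(M_h)=0$. Lemma 1 gives

$$\delta_hw(S)-I_{h+1}(S)\ \ge\ \varphi_h(S\cap M_h)+\varphi_h(S\cup M_h)+\delta_h\Delta(S,M_h).\tag{4}$$

The right side is nonnegative, so $\delta_{h+1}\le\delta_h$.

By this monotonicity it suffices to prove the second assertion when the reduced cost does not change in the iterations strictly between $r$ and $t$. Name the ends of the arc so that $i\in M_r$ and $j\notin M_r$, and define
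$$\psi_h=\min\{\varphi_h(S): j\in S,\ i\notin S\}.$$
The set $M_t$ takes part in this minimum, so $\psi_t=0$. Note that $\varphi_{h+1}(S)$ is the left side of (4) minus $(\delta_h-\delta_{h+1})w(S)$.

Let $j\in S$ and $i\notin S$. Then $\Delta(S,M_r)\ge\gamma$, and (4) yields
$$\psi_{r+1}\ge\gamma\delta_r-(\delta_r-\delta_{r+1})\bar w.$$
For $r<h<t$, the set $M_h$ contains both of $i,j$ or neither. In the first case $S\cap M_h$ contains $j$ but not $i$, and in the second case $S\cup M_h$ does. Thus (4) yields
$$\psi_{h+1}\ge\psi_h-(\delta_h-\delta_{h+1})\bar w.$$
Combining these inequalities, we obtain $0\ge\gamma\delta_r-(\delta_r-\delta_t)\bar w$. $\square$

**Corollary 1.** *If $w$ is submodular, $\gamma>0$, and an arc blocks in iterations $r<t$, then $\delta_t\le e^{-1/\kappa}\delta_r$.*

**Proof.** The reduced cost of the arc is zero after both iterations, and it changes in iteration $t$. So it moves in both directions during iterations $r+1,\dots,t$. $\square$

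To remove the dependence on the data, we use a variant of a lemma of Goemans, reported by Radzik [18].

**Lemma 2.** *Let $\mu\ge2$, $z\in\mathbb R^\mu$ and $y_1,\dots,y_t\in\{0,1,-1\}^\mu$. If $y_tz>0$ and $y_hz\ge\mu\,y_{h+1}z$ for all $h<t$, then $t\le3\mu+2$.*

**Proof.** After changing signs of coordinates and scaling, we may assume that $z\ge0$ and $y_tz=1$. These conditions and the inequalities $(y_h-\mu y_{h+1})z\ge0$ define a nonempty polyhedron, which has a vertex $z^*$. By Cramer's rule its coordinates are at most $\mu!(\mu+1)^\mu\le\mu^{3\mu}$. Therefore $\mu^{t-1}\le y_1z^*\le\mu^{3\mu+1}$. $\square$

**Theorem 2.** *If $w$ is submodular and $\gamma>0$, the ratio rule ends after $O(\kappa m^2\log(m\omega))$ iterations, for all real data and all starting potentials of finite objective value.*

**Proof.** Put $\mu=n+2m$ and $\ell=\lceil\kappa\ln(\mu\omega)\rceil$. List the iterations in which a given arc blocks, and keep every $\ell$-th one, beginning with the first. By Corollary 1, $\delta_r$ falls by a factor of at least $\mu\omega$ from one kept iteration to the next. Hence $I_r(M_r)=\delta_rw(M_r)$ falls by a factor of at least $\mu$.

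By (3), each $I_r(M_r)$ is a combination of the supplies and the finite bounds with coefficients $0,\pm1$. Lemma 2 shows that at most $3\mu+2$ iterations are kept. Some arc blocks in every iteration, so there are at most $m\ell(3\mu+2)$ iterations. Finally, $\mu=O(m)$ and $\kappa\ge\frac12$. $\square$

**Theorem 3.** *For a weight $w$ on $N$, the following are equivalent.*

(a) *The weight is strictly submodular.*

(b) *On each network with node set $N$, the number of iterations of the ratio rule has a bound independent of the numerical data, the starting potentials and the way ties are broken.*

**Proof.** Theorem 2 shows that (a) implies (b). For the converse, consider the nonempty polytope
$$Z=\{z\in\mathbb R^N: z(N)=0,\ z(X)\le w(X)\text{ for all }X\subseteq N\}.$$
Call $X$ *tight* for $z$ if $z(X)=w(X)$. Suppose that (a) fails, so that $\Delta(S,M)\le0$ for some incomparable $S,M$. We claim that some $z\in Z$ has two incomparable tight sets.

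Let $z$ maximize $z(S)+z(M)$ over $Z$, and suppose that its tight sets form a chain. By linear programming duality, $1_S+1_M$ is a multiple of $1_N$ plus a positive combination of indicator vectors of proper nonempty tight sets. Since these sets form a chain, they are exactly the proper nonempty upper level sets of $1_S+1_M$. As $\emptyset$ and $N$ are always tight, both $S\cap M$ and $S\cup M$ are tight. Then
$$z(S)+z(M)=w(S\cap M)+w(S\cup M)\ge w(S)+w(M).$$
So $S$ and $M$ are tight as well, a contradiction. This proves the claim.

Let $X,Y$ be incomparable tight sets for $z$, and choose $i\in X-Y$ and $j\in Y-X$. Take the complete directed network with supplies $z$, lower bounds $0$ and infinite upper bounds. Give $(i,j)$ and $(j,i)$ cost $1$, and give all other arcs costs greater than $2t$, where $t$ is an arbitrary positive integer. Start at $U=0$.

Every set has ratio at most $1$, and a proper nonempty tight set attains this ratio if no arc of zero reduced cost leaves it. The rule may therefore raise $X$ until $(i,j)$ blocks. This arc enters $Y$, so the rule may next raise $Y$ until $(j,i)$ blocks, then $X$ again, and so on. Each step has length at most $2$. Hence no other arc blocks in the first $t$ iterations, and (b) fails. $\square$

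## 3. Some particular rules

### 3.1. Maximum mean cuts

For $w=\chi$, the number $\Delta(S,M)$ is twice the number of arcs joining $S-M$ and $M-S$. Thus $\kappa\le m/2$ and $\omega\le m$, and Theorem 2 gives $O(m^3\log m)$ iterations. This recovers the strong polynomiality proved in [4]. A sharper bound for a modified algorithm is given in [19].

### 3.2. Norms of the potentials

**Corollary 2.** *Let $w(M)=|M|^\alpha$ or $w(M)=\nu(M)^\alpha$. If $0<\alpha<1$, the ratio rule ends after*
$$O\!\left(\frac{n^2m^2\log m}{\alpha(1-\alpha)}\right)$$
*iterations. For any other real $\alpha$, and $n\ge4$, statement* (b) *of Theorem 3 is false.*

**Proof.** Let $0<\alpha<1$ and let $S,M$ be incomparable. Put $h=|S\cap M|$, $x=|S-M|$ and $y=|M-S|$. Then
$$(h+x)^\alpha+(h+y)^\alpha-h^\alpha-(h+x+y)^\alpha=\int_0^x\!\!\int_0^y\alpha(1-\alpha)(h+\xi+\eta)^{\alpha-2}\,d\eta\,d\xi\ \ge\ \alpha(1-\alpha)n^{\alpha-2}.$$
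This is a lower bound on $\Delta(S,M)$ for the first weight. It is also one for the second weight if neither set contains the root or, by passing to complements, if both do.

If only $M$ contains the root, put $X=M'$. Then $S\cap X\ne\emptyset$, and for the second weight
$$\Delta(S,M)=|S|^\alpha-|S-X|^\alpha+|X|^\alpha-|X-S|^\alpha\ge\alpha n^{\alpha-1}.$$
So both weights are strictly submodular, with $\kappa\le n^2/(\alpha(1-\alpha))$ and $\omega\le n$. Apply Theorem 2.

For the last assertion take distinct nodes $i,j,l$ other than the root. If $\alpha\ge1$, then $\Delta(\{i\},\{j\})=2-2^\alpha\le0$. If $\alpha\le0$, then $\Delta(\{i,l\},\{j,l\})=2\cdot2^\alpha-1-3^\alpha\le0$, by convexity. $\square$

### 3.3. Steepest-edge simplex rules

We need the simplex method only for *uncapacitated* problems, in which all $d_{ij}=0$ and all $k_{ij}=\infty$.

The dual method keeps $V\ge0$ and a spanning tree $F$ on which $V=0$. For $e\in F$, let $H_e$ be the node set of the component of $F-e$ which contains the head of $e$. The solution of (1) supported on $F$ has $x_e=-s(H_e)$. The arc is *eligible* if $s(H_e)>0$. A pivot on an eligible arc $e$ raises $H_e$ until an arc leaving it has zero reduced cost, and that arc replaces $e$ in the tree. If $V>0$ outside $F$, then $I(H_e)=s(H_e)$, the pivot is nondegenerate, and it is an iteration in the sense of Section 1.

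The *dual simplex method with weight $w$* pivots on an eligible arc of largest *price* $s(H_e)/w(H_e)$. When the equation of the root is deleted from (1), the row of the inverse basis belonging to $e$ has $\nu(H_e)$ nonzero entries, all $\pm1$. So $w=\nu^{1/2}$ gives the usual dual steepest-edge rule [5]. The weight $\chi^{1/2}$ gives the variant which measures length in the space of reduced costs.

In the primal method, an entering arc changes the flow by equal amounts around one cycle. The primal steepest-edge rule for the $\ell_p$ norm therefore divides the cost of this cycle by its number of arcs raised to the power $1/p$, and chooses the most negative quotient. The rule of [9] is the case $p=2$.

## 4. A tree-search algorithm

In this section the costs are *independent* in the sense of [11]: no simple cycle has cost zero, where arcs traversed backward count negatively. A perturbation of the costs achieves this. The arcs with $V_{ij}=0$ then form a forest $F$. We also assume that $w(M)$ depends only on $|M|$ and on whether $\rho\in M$, as in Corollary 2.

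The following procedure adds a record of cardinalities to Hassin's elimination of leaves.

*Step 1:* For each node $i$, let $f_i$ be $s_i$ plus the net flow into $i$ when every arc outside $F$ carries the common value of its modified bounds. Extend $F$ to a spanning tree by artificial arcs whose modified bounds are zero. Set $P(i)=\{i\}$, $J_i(0,0)=0$ and $J_i(1,1)=f_i$. All other entries of $J_i$ are $-\infty$.

*Step 2:* If only the root remains, go to Step 4. Otherwise choose a leaf $i\ne\rho$, with neighbor $j$. For $\eta,\theta\in\{0,1\}$, let $\tau(\eta,\theta)$ be the contribution of the joining tree arc to (3) when $1_M(i)=\eta$ and $1_M(j)=\theta$.

*Step 3:* Replace the table $J_j$ by
$$J_j^{\rm new}(\theta,t)=\max_{\eta,h}\{J_j(\theta,t-h)+J_i(\eta,h)+\tau(\eta,\theta)\}.$$
Add $P(i)$ to $P(j)$, delete $i$, and go to Step 2.

*Step 4:* Among the entries $J_\rho(\theta,t)$ with $0<t<n$, find one with the largest ratio to the corresponding weight. If it is not positive, the potentials are optimal. Otherwise recover $M$ by tracing back the maximizing choices.

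**Theorem 4.** *Under the assumptions of this section, the procedure finds an improving set of maximum ratio, or shows that none exists, in $O(n^2+m)$ operations.*

**Proof.** By (3), $I(M)$ is $f(M)$ plus the contributions of the tree arcs. By induction, $J_j(\theta,t)$ is the largest total contribution of the nodes and tree arcs within $P(j)$, over subsets of $P(j)$ which have $t$ nodes and contain $j$ exactly when $\theta=1$. This proves correctness.

Step 1 takes $O(m)$ operations, and Step 3 takes $O(|P(i)|\,|P(j)|)$. These products sum to $\binom n2$, since each pair of nodes is brought together once. $\square$

For fixed rational $\alpha$, positive ratios can be compared by taking integer powers. Integral costs and starting potentials give integral potentials throughout, and $\max|V_{ij}|$ at most doubles in an iteration. Thus, for independent costs and fixed rational $0<\alpha<1$, Corollary 2 and Theorem 4 give a strongly polynomial algorithm. It carries only the potentials from one iteration to the next.

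## 5. A bad example for the simplex method

**Theorem 5.** *Fix one of the following weights and the corresponding exponent:*

(a) *$w=\nu^\alpha$ with $0<\alpha<1$, and $\beta=1/\alpha+2/(1-\alpha)$;*

(b) *$w=\chi^\alpha$ with $0<\alpha\le1$, and $\beta=\max\{3,\,1+1/\alpha\}$.*

*For every integer $q\ge1$ there is a feasible uncapacitated problem on a rooted planar network with $m=O(q^\beta)$ arcs which has the following properties. The supplies are integers of absolute value at most $m$. The costs are nonnegative integers of $O(q)$ bits, and the arcs of cost zero form a spanning tree. Started from this tree, the dual simplex method with weight $w$ makes at least $2^q-1$ nondegenerate pivots, however ties are broken.*

For $\alpha=\frac12$, the exponent is $6$ in case (a) and $3$ in case (b). The trees we use have a product structure like that of the deformed cubes of Klee and Minty [14] (see also [1]). Those constructions control slopes through the coefficients of the constraint matrix. Here the coefficients are $0,\pm1$, and we control prices through supplies and numbers of nodes and arcs.

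### 5.1. The network

The integers $D,B\ge1$ and $E\ge0$ will be chosen in Section 5.3. For $j=1,\dots,q$ put
$$K_j=2jD,\qquad L_j=L_1+\dots+L_{j-1}+K_j+2.$$
An *idle* arc is an arc of cost $1+L_1+\dots+L_q$.

Begin with nodes $v_0,\dots,v_q$, and let $v_q$ be the root. *Level $j$* consists of the following parts.

1. An arc $(v_j,v_{j-1})$ of cost $0$ and an arc $(v_{j-1},v_j)$ of cost $L_j$.
2. Nodes $u_{j1},\dots,u_{jK_j}$, called *riders*, each with supply $-1$. Rider $u_{jh}$ has an arc to $v_{j-1}$ of cost $0$, an arc to $v_j$ of cost $h$, and an idle arc from $v_j$.
3. A node $g_j$, called the *guide*, with supply $0$. It has an arc to $v_0$ of cost $0$ and an arc to $v_j$ of cost $L_j-1$.
4. A bundle of $E$ parallel idle arcs from each node of the sequence $v_j,u_{j1},\dots,u_{jK_j},v_{j-1}$ to the next.

Add $B$ *ballast* nodes of supply $0$. Each has an arc of cost $0$ to $v_0$ and an idle arc to $v_q$. The remaining supplies are
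$$s(v_0)=(2q+1)D,\qquad s(v_j)=K_j+D\quad(0<j<q),\qquad s(v_q)=-qD.$$

The supplies sum to zero. The problem is feasible, since the nodes $v_j$ are mutually reachable and every rider can be reached from them.

To draw the network in the plane, place the $v_j$ on a horizontal line. Place the riders of level $j$, in order, on a vertical segment between $v_{j-1}$ and $v_j$. Draw the arcs of part 1 below the riders. Draw the paths through the guides and the ballast nodes as nested curves above them.

### 5.2. The trees

Put $y_j=U(v_{j-1})-U(v_j)$ and $Y_j=y_1+\dots+y_j$, with $Y_0=0$. Level $j$ has the ordered list of *states*
$$0,\ 1,\ \dots,\ K_j,\ \mathrm{mid},\ \mathrm{top}.$$
Given a state $\sigma_j$ for every level, define successively
$$y_j=\begin{cases}\sigma_j&\text{if }\sigma_j\in\{0,\dots,K_j\},\\ L_j-1-Y_{j-1}&\text{if }\sigma_j=\mathrm{mid},\\ L_j&\text{if }\sigma_j=\mathrm{top}.\end{cases}$$
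Set $U(v_q)=0$, give each ballast node the potential $U(v_0)$, and set
$$U(u_{jh})=U(v_j)+\min\{y_j,h\},\qquad U(g_j)=U(v_j)+\min\{Y_j,L_j-1\}.$$

By induction $0\le y_j\le L_j$, and in state mid we have $K_j<y_j<L_j$. Also, $Y_j$ is less than $L_j-1$ in the states $0,\dots,K_j$, equal to it in state mid, and greater in state top. All potentials lie between $0$ and $L_1+\dots+L_q$. It follows that $V\ge0$, and that $V>0$ on the idle arcs.

Let $F(\sigma)$ be the set of arcs with $V=0$. It consists of the arcs from the ballast nodes to $v_0$ and the following arcs of each level.

| State of level $j$ | Arc of part 1 | Arcs leaving the riders | Arcs leaving $g_j$ |
|---|---|---|---|
| $0$ | $(v_j,v_{j-1})$ | all to $v_{j-1}$ | to $v_0$ |
| $h$, for $1\le h\le K_j$ | none | riders $1,\dots,h$ to $v_j$; riders $h,\dots,K_j$ to $v_{j-1}$ | to $v_0$ |
| mid | none | all to $v_j$ | to $v_0$ and to $v_j$ |
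| top | $(v_{j-1},v_j)$ | all to $v_j$ | to $v_j$ |

Each level thus provides exactly one path, of one or two arcs, between $v_j$ and a node of smaller index. We call it the *link* of the level. It leads to $v_0$ in state mid and to $v_{j-1}$ otherwise. The riders and guides outside the links, and all ballast nodes, are leaves. Hence $F(\sigma)$ is a spanning tree.

An arc of link $j$ is *backward* if its head is $v_j$, and *forward* otherwise. There is one forward arc in every state except top, and one backward arc in every state except $0$.

**Lemma 3.** *A pivot on the forward arc of level $j$ advances $\sigma_j$ by one state, and a pivot on the backward arc moves it back by one. The other levels keep their states. The pivot is nondegenerate and its entering arc is unique.*

**Proof.** Let $e$ be the arc in question and let $\sigma^*$ be the asserted result. The table shows that $F(\sigma^*)=F(\sigma)-e+e^*$ for a single arc $e^*$. Up to a constant, the two potential vectors therefore differ by $\varepsilon1_{H_e}$, where $\varepsilon>0$ is the reduced cost of $e$ at $\sigma^*$. Both vectors are feasible, and $e^*$ is the only arc whose reduced cost falls to zero between them. So this change is exactly the pivot. $\square$

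### 5.3. The prices

Call level $j$ *shielded* if some level $i>j$ is in state mid.

**Lemma 4.** *The eligible arcs of $F(\sigma)$ are exactly the following.*

(i) *The arcs of riders which are leaves. For these, $s(H_e)=1$.*

(ii) *The forward arcs of unshielded levels. At level $j$ we have $(2q-j)D\le s(H_e)\le3qD$, with equality on the left in state $0$.*

(iii) *The backward arcs of shielded levels. For these, $s(H_e)\ge D$.*

**Proof.** If $e$ leaves a rider, guide or ballast node which is a leaf, then $s(H_e)$ is minus the supply of that leaf. This gives (i) and excludes the other such arcs.

Now let $e$ belong to link $j$, and let $Q$ be the component of $F(\sigma)-e$ which contains $v_j$. Then $H_e=Q$ for a backward arc, and $H_e=Q'$ for a forward arc.

Suppose that $j$ is shielded, and let $i>j$ be the first level in state mid. Of the nodes $v_l$, the set $Q$ contains just $v_j,\dots,v_{i-1}$. It contains all riders of levels $j+1,\dots,i-1$, and possibly some of level $j$. It contains no other rider, because those of level $i$ are attached to $v_i$. Thus $s(Q)\ge(i-j)D\ge D$. A backward arc is eligible and a forward arc is not.

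Suppose that $j$ is unshielded. Of the nodes $v_l$, the set $Q'$ contains just $v_0,\dots,v_{j-1}$. It contains all riders of the levels below $j$, some number $t\le2jD$ of riders of level $j$, and no others. Thus $s(Q')=(2q+j)D-t>0$, and $t=2jD$ in state $0$. A forward arc is eligible, with the stated bounds, and a backward arc is not. $\square$

We now choose the parameters, along with two auxiliary numbers $R$ and $\Lambda$.

In case (a), let $D$ be the least positive integer with $D^{1-\alpha}>4(10q^2)^\alpha$, and put
$$E=0,\qquad R=1,\qquad \Lambda=5q^2D.$$
In case (b), put
$$D=65,\qquad E=qD,\qquad R=2qD,\qquad \Lambda=16qD.$$
In both cases let $B=\lceil(4q)^{1/\alpha}\rceil\Lambda$. These choices give

$$D>4(2\Lambda/R)^\alpha,\qquad B\ge4q\Lambda,\qquad 4q\Lambda^\alpha\le B^\alpha\le(B+\Lambda)^\alpha\le4q(2\Lambda)^\alpha.\tag{5}$$

By the *size* of a tree arc $e$ we mean $\nu(H_e)$ in case (a) and $\chi(H_e)$ in case (b).

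**Lemma 5.** *Arcs of type* (i) *have size at least $R$. Arcs of type* (ii) *have size between $B$ and $B+\Lambda$. Arcs of type* (iii) *have size at most $\Lambda$.*

**Proof.** In case (a), there are $2q+1+q(q+1)D\le\Lambda$ nodes other than ballast. The side without the root is a single node for type (i). It contains all the ballast for type (ii), and none of it for type (iii).

In case (b), each rider meets two bundles, which proves the first assertion. The cut of an arc of link $j$ separates $v_{l-1}$ from $v_l$ for at most two levels $l$, namely $j$ and the first later level in state mid. In such a level, the riders on the side of $v_l$ form an initial segment, so exactly one bundle is cut. Apart from its guide, the level contributes at most $2+2K_l+E\le2+5qD$ arcs. The other levels contribute only arcs of guides, and there are $2q$ guide arcs in all. The total is at most $4+10qD+2q\le\Lambda$. In addition, the ballast nodes contribute exactly $B$ arcs for type (ii), and none for type (iii). $\square$

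**Lemma 6.** *Every price of type* (iii) *exceeds every price of type* (ii), *and prices of both types exceed every price of type* (i). *If two arcs of type* (ii) *belong to levels $j<l$, and $\sigma_l=0$, then the arc of level $j$ has the larger price.*

**Proof.** By Lemmas 4 and 5, prices of type (i) are at most $R^{-\alpha}$, and prices of type (iii) are at least $D/\Lambda^\alpha$. Prices of type (ii) lie between $qD/(B+\Lambda)^\alpha$ and $3qD/B^\alpha$. By (5),
$$\frac1{R^\alpha}<\frac{D}{4(2\Lambda)^\alpha}\le\frac{qD}{(B+\Lambda)^\alpha}\le\frac{3qD}{B^\alpha}\le\frac{3D}{4\Lambda^\alpha}<\frac D{\Lambda^\alpha}.$$
For the last assertion, the quotient of the two prices is at least
$$\frac{2q-j}{2q-l}\left(1+\frac\Lambda B\right)^{-\alpha}\ge\frac{1+1/(2q)}{1+1/(4q)}>1.\qquad\square$$

### 5.4. The number of pivots

**Proof of Theorem 5.** We prove the following claim by induction on $j$.

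*Suppose that levels $1,\dots,j$ are in state $0$, and that each higher level is in state $0$ or top. Then the method brings levels $1,\dots,j$ to state top without changing any higher level, and it uses at least $2^j-1$ pivots to do so.*

For $j=0$ there is nothing to prove. For $j\ge1$, Lemmas 3, 4 and 6 force five stages.

1. By induction, levels $1,\dots,j-1$ reach state top.
2. No level is now shielded, and the levels below $j$ have no forward arcs. The forward arc of level $j$ has the largest price. This remains true until level $j$ reaches state mid.
3. Exactly the levels below $j$ are now shielded. As long as one of them is not in state $0$, there is an arc of type (iii), so the pivot moves one of these levels back. Whatever the order of these pivots, all these levels return to state $0$.
4. There is now no arc of type (iii), and the forward arcs of the levels below $j$ are not eligible. Level $j$ advances to state top.
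5. By induction, levels $1,\dots,j-1$ reach state top once more.

These stages use at least $2(2^{j-1}-1)+1=2^j-1$ pivots, which proves the claim. The arcs of cost zero form $F(0,\dots,0)$, so the claim applies at the start with $j=q$.

The network has $O(q^2D(1+E)+B)$ arcs. In case (a), $D=O(q^{2\alpha/(1-\alpha)})$, and this number is $O(q^{1/\alpha+2/(1-\alpha)})$. In case (b) it is $O(q^3+q^{1+1/\alpha})$. The supplies have absolute value at most $(2q+1)D\le m$, and the costs are $O(2^qqD)$. $\square$

**Corollary 3.** *Fix $1\le p<\infty$. For every integer $q\ge1$ there is an uncapacitated problem on a planar network with $O(q^{\max\{3,\,p+1\}})$ arcs, and a feasible starting tree, from which the primal network simplex method with $\ell_p$ steepest-edge pricing makes at least $2^q-1$ nondegenerate pivots, however ties are broken.*

**Proof.** Let $G$ be the network of Theorem 5(b) with $\alpha=1/p$. Let $G^*$ be its directed planar dual, with corresponding arcs identified. We use three standard facts about planar duality.

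- The vectors $(U_i-U_j)_{(i,j)\in A}$ are exactly the circulations of $G^*$.
- The spanning trees of $G^*$ are the complements of those of $G$.
- The cut defined by an arc $e$ of a spanning tree $F$ of $G$ is the cycle which $e$ closes with $A-F$ in $G^*$.

By the first fact, the vectors $V\ge0$ satisfying (2) are the nonnegative flows on $G^*$ which have the same net outflow as $c$ at every node. Let $x^0$ be a solution of (1) on $G$. Then $\sum_is_iU_i=x^0c-x^0V$. So (D) is an uncapacitated minimum cost flow problem on $G^*$, with flow $V$ and costs $x^0$.

The tree $A-F(\sigma)$ is a nondegenerate feasible basis of this problem. An entering arc $e\in F(\sigma)$ closes a cycle with $\chi(H_e)$ arcs and cost $-s(H_e)$. Sending flow around this cycle is the same operation as raising $H_e$ in $G$. Hence the primal method on $G^*$ has the same prices and pivots as the dual method on $G$ with weight $\chi^{1/p}$. $\square$

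## 6. Some comments

The riders explain the difference between Corollary 2 and Theorem 5. In case (a), each rider which is a leaf could be lowered at price $1$, and this is too little to be chosen. Lowering all such riders together has ratio at least $(q^2D)^{1-\alpha}$, which is more than $q^2$ times the price of any forward arc. The tree search considers this move. The simplex method does not, because the move cuts many tree arcs.

The same separation holds for the mean rules. Maximum mean cut canceling and minimum mean cycle canceling are strongly polynomial [4, 8]. Theorem 5(b) with $\alpha=1$, and Corollary 3 with $p=1$, show that neither remains polynomial when restricted to simplex pivots.

Hassin calls an improving set *good* if its rate exceeds that of each proper subset, and he warns that using good sets other than the best one may give long runs. A set which maximizes $I(M)/|M|^\alpha$ with $\alpha>0$ is good, and its rate is at least $n^{-\alpha}$ times the best rate. Take $\alpha=\varepsilon/\ln n$, where $0<\varepsilon\le\frac12$. Corollary 2 then gives $O(\varepsilon^{-1}n^2m^2\log n\log m)$ iterations, each of which uses a good set whose rate is at least $1-\varepsilon$ times the best. So an arbitrarily small fixed sacrifice in the rate removes the exponential behavior.

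These results have limits. The upper bounds do not compete with the fastest minimum cost flow algorithms, such as [15]. The negative half of Theorem 3 may depend on unfavorable ties. For example, with $w\equiv1$, Hassin's choice of the smallest maximizing set does have a bound independent of the data, although not a polynomial one. The simplex bounds have the form $2^{\Omega(m^c)}$ with $c<1$, and we do not know whether $2^{\Omega(m)}$ pivots can be forced. Finally, Theorem 5 does not cover the weight $w=\nu$.

## References

[1] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", in: *Advances in discrete and computational geometry* (American Mathematical Society, Providence, RI, 1999) 57–90.

[2] A.E. Black, "Exponential lower bounds for many pivot rules for the simplex method", arXiv:2403.04886 (2024).

[3] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty", *ACM Transactions on Algorithms* 15 (2018), Article 5.

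[4] T.R. Ervolina and S.T. McCormick, "Two strongly polynomial cut cancelling algorithms for minimum cost network flow", *Discrete Applied Mathematics* 46 (1993) 133–165.

[5] J.J. Forrest and D. Goldfarb, "Steepest-edge simplex algorithms for linear programming", *Mathematical Programming* 57 (1992) 341–374.

[6] O. Friedmann, T.D. Hansen and U. Zwick, "Random-Facet and Random-Bland require subexponential time even for shortest paths", arXiv:1410.7530 (2014).

[7] S. Fujishige, K. Murota and A. Shioura, "Monotonicity in steepest ascent algorithms for polyhedral L-concave functions", *Journal of the Operations Research Society of Japan* 58 (2015) 184–208.

[8] A.V. Goldberg and R.E. Tarjan, "Finding minimum-cost circulations by canceling negative cycles", *Journal of the ACM* 36 (1989) 873–886.

[9] D. Goldfarb and J.K. Reid, "A practicable steepest-edge simplex algorithm", *Mathematical Programming* 12 (1977) 361–371.

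[10] D. Goldfarb and W.Y. Sit, "Worst case behavior of the steepest edge simplex method", *Discrete Applied Mathematics* 1 (1979) 277–285.

[11] R. Hassin, "The minimum cost flow problem: A unifying approach to dual algorithms and a new tree-search algorithm", *Mathematical Programming* 25 (1983) 228–239.

[12] R. Hassin, "Algorithms for the minimum cost circulation problem based on maximizing the mean improvement", *Operations Research Letters* 12 (1992) 227–233.

[13] S. Iwata, S.T. McCormick and M. Shigeno, "A strongly polynomial cut canceling algorithm for minimum cost submodular flow", *SIAM Journal on Discrete Mathematics* 19 (2005) 304–320.

[14] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: O. Shisha (ed.), *Inequalities III* (Academic Press, New York, 1972) 159–175.

[15] J.B. Orlin, "A faster strongly polynomial minimum cost flow algorithm", *Operations Research* 41 (1993) 338–350.

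[16] J.B. Orlin, "A polynomial time primal network simplex algorithm for minimum cost flows", *Mathematical Programming* 78 (1997) 109–129.

[17] J.B. Orlin, S.A. Plotkin and É. Tardos, "Polynomial dual network simplex algorithms", *Mathematical Programming* 60 (1993) 255–276.

[18] T. Radzik, "Newton's method for fractional combinatorial optimization", in: *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science* (1992) 659–669.

[19] T. Radzik and A.V. Goldberg, "Tight bounds on the number of minimum-mean cycle cancellations and related results", *Algorithmica* 11 (1994) 226–242.

[20] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* 5 (1973) 255–266.
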